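\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[3]

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Csh}{C_{\mathrm{sh}}}
\newcommand{\Crx}{C_{\mathrm{rx}}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sinc}{sinc}

\title{The Tradeoff Between Sampling Rate and Resolution\\ in the Quantization-Limited Gaussian Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers the bandlimited Gaussian channel with average power $\sP$ and noise variance $\sigma^2$ whose output is ideally lowpass filtered, sampled at $L\geq1$ times the Nyquist rate, and fed to an infinite-level uniform quantizer of step size $\Delta$. The capacity per Nyquist interval is shown to be
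\[
\frac12\log\frac{2\pi e L\sP}{\Delta^2}+\frac12\int_0^1\log\cot\frac{\pi x}{2L}\,dx+o(1)
\]
in two quantization-limited settings. In the first, an i.i.d.\ uniform dither is known at both ends, $L\sqrt{\sP}/\Delta\to\infty$, and $(L\sigma/\Delta)\sqrt{\log 2L}\to0$. Here $L$ may grow and the quantizer may be coarse. In the second, the dither is absent or deterministic, $L$ is fixed, $\sP/\Delta^2\to\infty$, and $\sigma/\Delta\to0$. In these limits, sampling at twice the Nyquist rate is worth 8.1 dB, whereas the white-noise model of quantization predicts 3 dB. If the uniform dither is known only to the receiver, then in the second limit the gain is strictly smaller for every $L>1$, by at least 3.5 dB for $L=2$. Even so, for fixed $\sP$ and $\sigma$ and for $L\to\infty$, the capacity with such a dither tends to the unquantized capacity if $L/\Delta\to\infty$. It tends to zero if $L/\Delta\to0$.
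\end{abstract}

\section{Introduction}

We determine how sampling rate and resolution trade off in the capacity of the bandlimited additive white Gaussian noise (AWGN) channel with an infinite-level uniform quantizer. Our main results concern the regime where capacity is large and is limited by the quantizer rather than by the noise.

An analog-to-digital converter that is both fast and precise is expensive \cite{walden}. One would therefore like to know how much resolution a given increase of the sampling rate is worth. The customary answer treats the quantization error as white noise of variance $\Delta^2/12$, where $\Delta$ is the step size. Sampling at $L$ times the Nyquist rate and filtering leaves a variance of $\Delta^2/(12L)$, so each doubling of $L$ is worth 3 dB. This calculation assumes a linear receiver and a transmitter that ignores the quantizer.

Information-theoretic work on oversampling has concentrated on 1-bit quantizers. Gilbert \cite{gilbert} and Shamai \cite{shamai} showed that oversampling increases the rate of the noiseless channel; Shamai's construction conveys $\log(1+L)$ nats per Nyquist interval for integer $L$. Koch and Lapidoth \cite{kochlapidoth} proved a gain at low signal-to-noise ratio (SNR), and further achievable rates appear in \cite{zhang,bender,deng}. These works give lower bounds on capacity without matching converses.

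In source coding, Zamir and Feder \cite{zf95} analyzed oversampling followed by dithered quantization, entropy coding, and linear reconstruction. For periodic bandlimited signals, Thao and Vetterli showed that nonlinear reconstruction can reduce the squared error from order $1/L$ to order $1/L^2$ \cite{tv94}; see \cite{rangan} for dithered quantizers. They proved this order optimal by bounding the density of the cells into which the quantizer thresholds cut the signal space \cite{tv96}. We adopt their geometric viewpoint. Their results concern the order of decay in a fixed dimension, whereas capacity requires the exact exponential growth rate of the number of cells as the dimension increases.

Koch \cite{koch} proposed the dithered, infinite-level uniform quantizer as a tractable model for capacity studies and analyzed it at the Nyquist rate. Among other results, he showed that capacity vanishes as $\Delta\to\infty$. He named the tradeoff between sampling rate and resolution as the long-term goal, and he raised the possibility that oversampling would help when the quantizer is coarse. Further bounds for the dithered channel are given in \cite{atrsaei}, and the undithered channel is studied in \cite{wu}, in both cases with one sample per channel use. We are not aware of a published, asymptotically exact capacity formula for this quantizer with $L>1$.

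We show that the capacity gained by oversampling, in nats per Nyquist interval, is
\begin{equation}\label{eq:g}
g(L)\triangleq\frac12\log L+\frac12\int_0^1\log\cot\frac{\pi x}{2L}\,dx .
\end{equation}
For a uniform dither that both ends know, this holds when $\sigma\sqrt{\log 2L}\ll\Delta/L\ll\sqrt{\sP}$, with an error bound that is uniform in $L$ (Theorem~\ref{thm:shared}). It also holds without dither, and for every deterministic dither, when $L$ is fixed and $\sigma\ll\Delta\ll\sqrt{\sP}$ (Theorem~\ref{thm:fixed}). In the model of \cite{koch}, the transmitter does not know the dither. In the latter limit, the gain is then strictly below $g(L)$ for every $L>1$ (Corollary~\ref{cor:loss}). Nevertheless, oversampling does rescue a coarse quantizer in that model: at fixed $\sP$ and $\sigma$, the critical growth of $L$ is linear in $\Delta$, and not quadratic as for linear filtering (Theorem~\ref{thm:critical}).

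The proof has three main steps. First, the number of cells, averaged over the dither, is essentially a sum of minors of a Fourier matrix, and this sum is a Pfaffian. Second, a concentration argument shows that a typical dither performs almost as well as this average suggests. Third, the transmitter can imitate any dither at a bounded cost in amplitude by running a noise-shaping loop. The last step is what allows us to treat the undithered quantizer.

Section~\ref{sec:model} describes the channel and defines its capacity. Section~\ref{sec:known} states and proves the results for a dither that the transmitter knows, and Section~\ref{sec:rx} does so for a dither that it does not know. Section~\ref{sec:conclusion} discusses the results and what they leave open. Two geometric lemmas are proved in the appendices.

\section{Channel Model and Capacity}\label{sec:model}

Time is measured in Nyquist intervals, so the bandwidth is $1/2$. Logarithms are natural. Let $L\geq1$ be a real number, let $N$ be the number of samples, and put $T=N/L$. The transmitter sends a real waveform $x(t)$, $t\in\R$, of energy at most $\sP T$. White Gaussian noise of double-sided spectral density $\sigma^2>0$ is added. The sum passes through an ideal unit-gain lowpass filter and is sampled at the times $k/L$, $k\in[N]\triangleq\{1,\ldots,N\}$. The vector of samples is
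\[
\tilde Y=X+Z,\qquad X_k=\int x(t)\sinc(k/L-t)\,dt ,
\]
where $\sinc t=\sin(\pi t)/(\pi t)$ and $Z$ is centered Gaussian with covariance $\sigma^2R$, $R_{jk}=\sinc((j-k)/L)$. Since $R$ is the Gram matrix of the sampling functionals, $X$ ranges over $\sqrt{\sP}\,\cK$, where
\[
\cK\triangleq\bigl\{R^{1/2}\xi\colon\xi\in\R^N,\ \|\xi\|^2\leq T\bigr\}.
\]
The receiver observes a dither $U\in\R^N$ and the quantizer outputs
\[
Y_k=\bigl\lfloor(\tilde Y_k+U_k)/\Delta\bigr\rfloor,\qquad k\in[N].
\]
The noise is independent of $(X,U)$. As in \cite{kochlapidoth}, we define capacity through mutual information, namely as
\begin{equation}\label{eq:cap}
\varliminf_{N\to\infty}\frac1T\sup I(X;Y|U).
\end{equation}
All our upper bounds also hold for the limit superior. We distinguish three cases.
\begin{itemize}
\item \emph{Shared dither}, with capacity $\Csh$: the $U_k$ are independent and identically distributed (i.i.d.) uniformly on $[0,\Delta)$, and the law of $X$ may depend on $U$.
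\item \emph{Deterministic dither}, with capacity $C_u$: $U_k=u_k$ for a given real sequence $u$. The undithered quantizer is the case $u=0$.
\item \emph{Receiver-only dither}, with capacity $\Crx$: the $U_k$ are i.i.d.\ uniform on $[0,\Delta)$ and independent of $X$. For $L=1$, this is the channel of \cite{koch} without a peak-power constraint. Clearly $\Crx\leq\Csh$.
\end{itemize}

Unless stated otherwise, the proofs use the normalization $\Delta=1$ and write $a=\sqrt{\sP}$. The floor function acts componentwise. Terms $o(N)$ refer to $N\to\infty$ with all other parameters fixed. We write $\cQ=[0,1]^N$, and $\cB$ for the centered ball of radius $\sqrt N$ in $\R^N$.

We shall use three elementary facts. First, $R/L$ is the Toeplitz matrix whose symbol is the indicator of $[-\pi/L,\pi/L]$. Its eigenvalues $\mu_j$ therefore lie in $[0,1]$, so $\cK\subseteq\cB$. Since $\sum_{m\in\Z}\sinc^2(m/L)=L$, computing the traces of $R$ and $R^2$ gives
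\begin{equation}\label{eq:eig}
\sum_j\mu_j=T,\qquad\sum_j\mu_j(1-\mu_j)=o(N).
\end{equation}
Second, an integer-valued random variable $J$ with $\E|J|=p$ satisfies
\begin{equation}\label{eq:ent}
H(J)\leq\log(1+2p)+p\log(1+1/p)\leq3\sqrt p .
\end{equation}
This follows by comparison with the law proportional to $(p/(1+p))^{|j|}$ and from $\log(1+x)\leq\sqrt x$. Third, for $U_1$ uniform on $[0,1)$,
\begin{equation}\label{eq:shift}
\E\bigl|\fl{s+U_1}-\fl{t+U_1}\bigr|=|s-t|,\qquad s,t\in\R .
\end{equation}

\section{Dither Known to the Transmitter}\label{sec:known}

In this section, we determine $\Csh$ and $C_u$ up to vanishing terms in the quantization-limited regime.

\subsection{Main Results}

\begin{theorem}\label{thm:shared}
Let $\rho=L\sqrt{\sP}/\Delta\geq1$ and $\sigma\leq\Delta/2$. Suppose that $\epsilon\triangleq2(\sigma/\Delta)\sqrt{\log(\Delta/\sigma)}$ satisfies $L\epsilon\leq1/4$. Then
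\begin{equation}\label{eq:main}
-34\Bigl(\rho^{-1/4}+\sqrt{L\epsilon}\Bigr)\leq\Csh-\frac12\log\frac{2\pi e\sP}{\Delta^2}-g(L)\leq\frac2\rho .
\end{equation}
In particular, the difference vanishes along every sequence of parameters for which $L\sqrt{\sP}/\Delta\to\infty$ and $(L\sigma/\Delta)\sqrt{\log2L}\to0$.
\end{theorem}
\begin{proof}
The proof is given in Section~\ref{sub:shared}.
\end{proof}

The dither is not needed when the signal spans many levels.

\begin{theorem}\label{thm:fixed}
Fix $L\geq1$. As $\sP/\Delta^2\to\infty$ and $\sigma/\Delta\to0$, at any relative speed,
\[
C_u=\frac12\log\frac{2\pi e\sP}{\Delta^2}+g(L)+o(1)
\]
uniformly over all deterministic dither sequences $u$, including $u=0$.
\end{theorem}
\begin{proof}
The proof is given in Section~\ref{sub:fixed}.
\end{proof}

Thus, in these limits, oversampling by $L$ has the same effect as dividing the step size by $e^{g(L)}$. We have $g(1)=0$ and
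\[
g(2)=\frac12\log2+\frac{2\mathsf{G}}{\pi}\approx0.930\text{ nats}\approx1.34\text{ bits},
\]
where $\mathsf G$ is Catalan's constant. Because $y\cot y$ decreases on $(0,\pi/2)$, the difference $g(L)-\log L$ increases with $L$, and its limit is $\frac12\log(2e/\pi)$. Hence, for a fixed ratio $L/\Delta$, the asymptotic capacity is larger for the faster and coarser converter. If $L\to\infty$ in Theorem~\ref{thm:shared}, then
\[
\Csh=\log\frac{2eL\sqrt{\sP}}{\Delta}+o(1),
\]
even when $\Delta$ is much larger than $\sqrt{\sP}$.

\subsection{Counting Quantizer Cells}

For a compact convex set $K\subset\R^N$ and $S\subseteq[N]$, let $K_S$ be the projection of $K$ onto the coordinates in $S$. Let $\vol K_S$ be its $|S|$-dimensional volume, with $\vol K_\varnothing=1$. Let $M(K,u)$ be the number of values taken by $\fl{x+u}$, $x\in K$. Let $M_\epsilon(K,u)$ be the number of $z\in\Z^N$ such that $K+u$ meets $z+(\epsilon,1-\epsilon)^N$.

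Under a uniform random shift, the mean number of integer points in a set equals its volume. Thus, for uniform $U$,
\begin{equation}\label{eq:steiner}
\E M(K,U)=\vol(K+\cQ)=\sum_{S\subseteq[N]}\vol K_S,\qquad \E M_\epsilon(K,U)=\vol\bigl(K+(1-2\epsilon)\cQ\bigr).
\end{equation}
The sum arises by adding the edges of $\cQ$ one at a time: adding a unit segment to a convex set increases its volume by the volume of its projection along the segment.

The sum can be evaluated asymptotically for trigonometric polynomials. For even $n\leq N$, let $O$ be the $N\times n$ matrix with the orthonormal columns
\[
\sqrt{2/N}\,\bigl(\cos\omega_jk\bigr)_{k\in[N]},\quad\sqrt{2/N}\,\bigl(\sin\omega_jk\bigr)_{k\in[N]},\qquad\omega_j=\frac{(2j-1)\pi}{N},\quad1\leq j\leq\frac n2 .
\]
Its rows $o_k$ satisfy $\|o_k\|^2=n/N$. Let $\cE$ be its range, $\Pi=OO^{\mathsf T}$, and $\cC_{N,n}=\cE\cap\cB$. Let $\kappa_k$ be the volume of the unit ball in $\R^k$, and put
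\[
F(a,L)\triangleq\tfrac12\log(2\pi ea^2)+g(L).
\]

\begin{lemma}\label{lem:cyclic}
Let $a>0$, $r=aN/n$, and $v_k=\sum_{|S|=k}\vol(a\cC_{N,n})_S$. Then $v_k=0$ for $k>n$, and
\begin{equation}\label{eq:vn}
v_n=\kappa_n(a\sqrt N)^n\prod_{j=1}^{n/2}\cot\frac{\omega_j}2,\qquad v_{n-k}\leq\binom nkr^{-k}v_n,\quad0\leq k\leq n.
\end{equation}
If $N\to\infty$ and $N/n\to\ell\in[1,\infty)$, then $\frac1n\log v_n\to F(a,\ell)$.
\end{lemma}

The next lemma compares these polynomials with the actual channel inputs.

\begin{lemma}\label{lem:compare}
\begin{enumerate}
\item[i)] Let $N/n\to\ell>L$. For large $N$, there is a diagonal matrix $D$ with entries $d_k\in(0,1]$ such that $\log\det D=o(N)$ and $D\cC_{N,n}\subseteq\cK$.
\item[ii)] Let $1\leq\ell<L$ or $\ell=L=1$, and let $\delta>0$. There are $N'\geq N$ with $N'=N+O(1)$ and even $n\leq N'$ with $N'/n\to\ell$ such that $\cK\subseteq(\cC_{N',n})_{[N]}+\delta\cB$.
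\end{enumerate}
\end{lemma}

Lemmas~\ref{lem:cyclic} and \ref{lem:compare} are proved in Appendices~\ref{app:cyclic} and \ref{app:compare}. We now relate cell counts to entropies, starting with upper bounds.

\begin{lemma}\label{lem:upper}
\begin{enumerate}
\item[i)] For every $b>0$ and every sequence $\delta_N\to0$,
\[
\varlimsup_{N\to\infty}\frac1T\log\vol(b\cK+\delta_N\cB+\cQ)\leq\Psi(b)\triangleq\min\bigl\{F(b+1/L,L),\,3(Lb)^{2/3}\bigr\}.
\]
\item[ii)] Let $a\geq0$. There are $\delta_N\to0$ such that $\tilde Y$ lies in $\cK^+\triangleq(a+2\sigma)\cK+\delta_N\cB$ with probability tending to one, and
\[
H\bigl(\fl{\tilde Y+u}\bigr)\leq\log M(\cK^+,u)+o(N).
\]
Both statements are uniform in $u$ and in the law of $X\in a\cK$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) By Hadamard's inequality, $\vol(b\cK)_S\leq\kappa_k(b\sqrt T)^k$ for $|S|=k$. For any $t>0$, the indicator of the ball of radius $b\sqrt T$ is at most $\exp(tT/2-t\|x\|^2/(2b^2))$, so this volume is at most $e^{tT/2}(2\pi b^2/t)^{k/2}$. Summing over $S$ and choosing $t=(2\pi L^2b^2)^{1/3}$ gives
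\begin{equation}\label{eq:small}
\vol(b\cK+\cQ)\leq\exp\Bigl(tT/2+Nb\sqrt{2\pi/t}\Bigr)\leq\exp\bigl(3T(Lb)^{2/3}\bigr).
\end{equation}
For $L=1$ we have $\cK=\cB$. So, by \eqref{eq:steiner} and \eqref{eq:small}, $\delta\cB$ can be covered by $\exp(3N(\delta/\gamma)^{2/3})$ translates of $\gamma\cQ$. For convex $K\ni0$, we have $\vol(K+(1+\gamma)\cQ)\leq(1+\gamma)^N\vol(K+\cQ)$. The choice $\gamma=\delta^{2/5}$ then yields
\begin{equation}\label{eq:perturb}
\vol(K+\delta\cB+\cQ)\leq e^{4N\delta^{2/5}}\vol(K+\cQ).
\end{equation}
Thus $\delta_N\cB$ may be dropped, and \eqref{eq:small} gives the second term of $\Psi$. For the first term, Lemma~\ref{lem:compare}~ii), \eqref{eq:perturb}, \eqref{eq:steiner}, and Lemma~\ref{lem:cyclic} applied to $b\cC_{N',n}$ give
\[
\vol(b\cK+\cQ)\leq e^{4N(b\delta)^{2/5}}\,v_n\Bigl(1+\frac n{bN'}\Bigr)^n .
\]
Let $N\to\infty$, then $\delta\downarrow0$ and $\ell\uparrow L$. Finally, $F(b,L)+\log(1+1/(Lb))=F(b+1/L,L)$.

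ii) Write $Z=\sigma R^{1/2}(R/L)G+\sigma R^{1/2}(I-R/L)G$ with $G$ standard Gaussian. By \eqref{eq:eig}, $\|(R/L)G\|^2$ has mean at most $T$ and variance at most $2T$, and the second summand has mean squared norm $o(N)$. Hence, for some $\delta_N\to0$, the event $\{Z\notin2\sigma\cK+\delta_N\cB\}$ has probability $\beta_N\to0$. We may assume that $u\in[0,1)^N$, in which case $\sum_k\E|\fl{\tilde Y_k+u_k}|\leq N(a+\sigma+1)$. Conditioning on whether the event occurs and using \eqref{eq:ent}, we obtain
\[
H\bigl(\fl{\tilde Y+u}\bigr)\leq\log2+\log M(\cK^+,u)+3N\sqrt{\beta_N(a+\sigma+1)} .\qedhere
\]
\end{proof}

For lower bounds, fix $u$ and a finitely supported input $X$. Let $A=\fl{X+u}$ be the noiseless output and $Y=\fl{X+Z+u}$ the noisy one. Then
\begin{equation}\label{eq:Phi}
I(X;Y)\geq H(A)-H(A|Y)\geq\Phi(X,u)\triangleq H(A)-\sum_{k=1}^NH(Y_k-A_k).
\end{equation}

\begin{lemma}\label{lem:lower}
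\begin{enumerate}
\item[i)] Let $\sigma\leq1/2$ and $\epsilon\geq2\sigma\sqrt{\log(1/\sigma)}$. For each $z$ counted by $M_\epsilon(K,u)$, choose one $x\in K$ with $x+u\in z+(\epsilon,1-\epsilon)^N$. If $X$ is uniform on these points, then
$\Phi(X,u)\geq\log M_\epsilon(K,u)-5\sigma N$.
\item[ii)] Let $K=aD\cC_{N,n}$ with $D$ as in Lemma~\ref{lem:compare}~i), and let $\epsilon\leq1/4$. Then $\E M_\epsilon(K,U)\geq v_ne^{-3\epsilon N-o(N)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) We have $H(A)=\log M_\epsilon(K,u)$. Moreover, $|Y_k-A_k|\leq J_k\triangleq\#\{j\in\Z\colon j\geq0,\ |Z_k|\geq j+\epsilon\}$, and
\begin{equation}\label{eq:J}
\E J_k\leq e^{-\epsilon^2/(2\sigma^2)}\sum_{j\geq0}e^{-j^2/(2\sigma^2)}\leq2\sigma^2 .
\end{equation}
The claim follows from \eqref{eq:ent}.

ii) The set $K+(1-2\epsilon)\cQ$ contains $(1-2\epsilon)D(a\cC_{N,n}+\cQ)$. Now use \eqref{eq:steiner} and $1-2\epsilon\geq e^{-3\epsilon}$.
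\end{proof}

\subsection{Proof of Theorem~\ref{thm:shared}}\label{sub:shared}

The assumptions imply $\sigma\leq\epsilon$, so $L\sigma\leq1/4$. The last sentence of the theorem follows from \eqref{eq:main}, because $L\epsilon\leq2L\sigma\bigl(\sqrt{\log L}+\sqrt{\log(1/(L\sigma))}\bigr)$.

\subsubsection{Converse}
By Lemma~\ref{lem:upper}~ii), Jensen's inequality, and \eqref{eq:steiner},
\[
I(X;Y|U)\leq H(Y|U)\leq\log\vol(\cK^++\cQ)+o(N).
\]
Thus, for all values of the parameters,
\begin{equation}\label{eq:conv}
H(Y|U)\leq T\Psi(a+2\sigma)+o(N)\qquad\text{and}\qquad\Csh\leq\Psi(a+2\sigma).
\end{equation}
Since $\Psi(a+2\sigma)\leq F(a,L)+(1+2L\sigma)/\rho$, the upper bound in \eqref{eq:main} follows.

For the lower bound, we must exclude that the mean in Lemma~\ref{lem:lower}~ii) is due to rare dithers. We combine a second-moment estimate with concentration, a strategy used by Frieze for random graphs \cite{frieze}. Fix $\ell>L$, let $N/n\to\ell$, and put $K=aD\cC_{N,n}\subseteq a\cK$. For large $N$, we have $n\leq T$ and $r=aN/n\geq\rho\geq1$.

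\subsubsection{Second Moment}
Let $m_S(u)$ be the number of integer points in $(K+u)_S$, with $m_\varnothing=1$. We claim that
\begin{equation}\label{eq:flats}
M(K,u)\leq\sum_Sm_S(u).
\end{equation}
Let $M^{(j)}(K)$ be the number of values of the first $j$ components of $\fl{x+u}$, $x\in K$. The part of $K$ on which the first $j-1$ components are constant is convex. On it, the $j$-th component takes at most one more value than the number of hyperplanes $\{x_j+u_j=i\}$, $i\in\Z$, that this part meets. Hence
\[
M^{(j)}(K)\leq M^{(j-1)}(K)+\sum_{i\in\Z}M^{(j-1)}\bigl(K\cap\{x_j+u_j=i\}\bigr),
\]
and \eqref{eq:flats} follows by induction.

We have $\E m_S(U)=\vol K_S\leq\vol(a\cC_{N,n})_S$. In particular, the terms with $|S|>n$ vanish almost surely. The conditional mean of $m_{S'}(U)$ given $(U_k)_{k\in S}$ measures $K_{S'}$ with counting measure on a shifted copy of $\Z$ in each coordinate of $S\cap S'$, and with Lebesgue measure in the other coordinates. An interval contains at most one more lattice point than its length. Applying this to one coordinate of $S\cap S'$ at a time gives
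\[
\E\bigl[m_{S'}(U)\bigm|(U_k)_{k\in S}\bigr]\leq\sum_{S''\subseteq S\cap S'}\vol K_{S'\setminus S''}.
\]
Fix $S$ with $|S|\leq n$ and sum over $S'$ with $|S'|\leq n$. A given set of size $n-k$ occurs as $S'\setminus S''$ at most
\[
\sum_{j\leq k}\binom nj\leq r^{k/2}\bigl(1+r^{-1/2}\bigr)^n
\]
times, because $S''$ must be a subset of $S$ of size at most $k$. With \eqref{eq:vn} and \eqref{eq:flats}, this gives
\[
\E\bigl[M(K,U)^2\bigr]\leq\Bigl(\sum_{k=0}^nv_k\Bigr)\bigl(1+r^{-1/2}\bigr)^n\sum_{k=0}^nv_{n-k}r^{k/2}\leq v_n^2\bigl(1+r^{-1/2}\bigr)^{3n}.
\]
Since $M_\epsilon\leq M$, the Paley--Zygmund inequality and Lemma~\ref{lem:lower}~ii) yield
\begin{equation}\label{eq:PZ}
\Pr\bigl(\log M_\epsilon(K,U)\geq\log v_n-3\epsilon N-o(N)\bigr)\geq e^{-\eta T-o(N)},\qquad\eta\triangleq3\rho^{-1/2}+6L\epsilon .
\end{equation}

\subsubsection{Concentration}
Let $\Phi^*(u)$ be the supremum of $\Phi(X,u)$ over all laws that have rational probabilities and finite support in a fixed countable dense subset of $K$. This family of laws is countable, so $\Phi^*$ is measurable and near-maximizers can be selected measurably. The function $\Phi^*$ is also bounded. Because the cubes in Lemma~\ref{lem:lower}~i) are open, the points there can be taken from the dense subset. Together with \eqref{eq:Phi}, this shows that
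\begin{equation}\label{eq:Phistar}
\sup I(X;Y|U)\geq\E\Phi^*(U),\qquad\Phi^*(u)\geq\log M_\epsilon(K,u)-5\sigma N .
\end{equation}

For $u\in[0,1)^N$, let $u^{(k)}$ be $u$ with its $k$-th component replaced by an independent uniform variable. We use the following inequality of Boucheron, Lugosi, and Massart \cite[Cor.~3]{blm}: if
\begin{equation}\label{eq:V}
\sum_{k=1}^N\E\Bigl[\bigl(\Phi^*(u)-\Phi^*(u^{(k)})\bigr)_+^2\Bigr]\leq c\qquad\text{for all }u,
\end{equation}
then $\Pr(\Phi^*(U)>\E\Phi^*(U)+t)\leq e^{-t^2/(4c)}$ for all $t>0$. We shall verify \eqref{eq:V} with $c=36T$. The theorem is uniform in $L$ because $c$ is proportional to $T$ and not to $N$.

Fix $u$ and a finitely supported $X\in K$, and let $A=\fl{X+u}$. We first construct predictors $\hat A_k$, each a function of $(A_j)_{j\neq k}$, whose error probabilities $p_k$ satisfy
\begin{equation}\label{eq:loo}
\sum_{k=1}^Np_k\leq n .
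\end{equation}
The construction is the support-constraint argument of convex programming; see, e.g., \cite{calafiore}. Choose $\gamma>0$ such that $X+u\in A+[0,1-\gamma]^N$ on the support of $X$. For $S\subseteq[N]$, let $x^S$ be the point of least norm in the nonempty polyhedron
\[
\bigl\{x\in D\cE\colon x_j+u_j\in A_j+[0,1-\gamma]\text{ for all }j\in S\bigr\}.
\]
Put $\hat A_k=\fl{x_k^{[N]\setminus\{k\}}+u_k}$. By the Karush--Kuhn--Tucker conditions, $x^{[N]}$ is a nonnegative combination of inward normals of active constraints in the $n$-dimensional space $D\cE$. By Carath\'eodory's theorem for cones, $n$ of these normals suffice. Deleting any index $k$ that contributes none of them leaves the minimizer unchanged, and then $\hat A_k=A_k$. Thus at most $n$ predictions fail for each value of $A$, which proves \eqref{eq:loo}.

Now fix the value of $u^{(k)}$, and let $A'$ and $Y'$ be the corresponding outputs. The vectors $A$ and $A'$ agree outside position $k$, and $A'_k$ confines $A_k$ to two consecutive integers. Clip $\hat A_k$ to these two integers. The result is a function of $A'$ that differs from $A_k$ by at most one, and it does so with probability at most $p_k$. By \eqref{eq:ent}, $H(A)-H(A')\leq H(A|A')\leq3\sqrt{p_k}$. Therefore
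\[
\Phi(X,u)-\Phi(X,u^{(k)})\leq3\sqrt{p_k}+3\sqrt{\E|Y'_k-A'_k|}.
\]
By \eqref{eq:shift}, the average of $\E|Y'_k-A'_k|$ over the new dither component is $\E|Z_k|\leq\sigma$. Squaring, averaging, and summing over $k$, we obtain
\[
\sum_{k=1}^N\E\Bigl[\bigl(\Phi(X,u)-\Phi(X,u^{(k)})\bigr)_+^2\Bigr]\leq18(n+N\sigma)\leq36T .
\]
Letting $\Phi(X,u)$ approach $\Phi^*(u)$ proves \eqref{eq:V}.

By \eqref{eq:PZ} and \eqref{eq:Phistar}, $\Phi^*(U)$ is at least $\log v_n-8\epsilon N-o(N)$ with probability at least $e^{-\eta T-o(N)}$. Comparing this with the tail bound $e^{-t^2/(144T)}$ gives
\[
\E\Phi^*(U)\geq\log v_n-8\epsilon N-12\sqrt\eta\,T-o(N).
\]
Divide by $T$, let $N\to\infty$, and then let $\ell\downarrow L$. By Lemma~\ref{lem:cyclic},
\[
\Csh\geq F(a,L)-8L\epsilon-12\sqrt\eta .
\]
Since $8L\epsilon\leq4\sqrt{L\epsilon}$ and $12\sqrt\eta\leq21\rho^{-1/4}+30\sqrt{L\epsilon}$, this proves \eqref{eq:main}. \qed

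\subsection{Proof of Theorem~\ref{thm:fixed}}\label{sub:fixed}

Modulo the integers, every sequence is close to the samples of a bandlimited signal of bounded power. To show this, we use the error-feedback loop of sigma-delta modulation \cite{dd}, but push the error \emph{into} the signal band. Monic filters that are small on an arc play a related role in modulo sampling \cite{romanov}.

\begin{lemma}\label{lem:emulate}
For every $L\geq1$ and $\gamma>0$, there is a finite $b=b(L,\gamma)$ such that, for all $N$,
\[
\R^N=\Z^N+b\cK+[-\gamma,\gamma]^N .
\]
\end{lemma}

\begin{proof}
The arc $\{e^{i\omega}\colon\pi/(2L)\leq|\omega|\leq\pi\}$ has a connected complement. By Runge's theorem, some polynomial $p$ satisfies $|p(\zeta)+1/\zeta|\leq1/2$ on it. By symmetry, we may take $p$ to have real coefficients. Let
\[
c(\zeta)=\bigl(1+\zeta p(\zeta)\bigr)^m=\sum_{j\geq0}c_j\zeta^j,\qquad c_0=1 .
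\]
Let $\chi$ be a smooth, even, $2\pi$-periodic function with values in $[0,1]$ that equals $0$ for $|\omega|\leq\pi/(2L)$ and $1$ for $\pi/L\leq|\omega|\leq\pi$. Let $c^{\rm out}$ and $c^{\rm in}$ be the real sequences of Fourier coefficients of $\chi(\omega)c(e^{i\omega})$ and $(1-\chi(\omega))c(e^{i\omega})$. The first of these functions and its derivative are uniformly $O(m2^{-m})$. By Parseval's theorem and the Cauchy--Schwarz inequality, so is $\|c^{\rm out}\|_1$. Fix $m$ such that $\|c^{\rm out}\|_1\leq\gamma$, and put $b=\max_\omega|c(e^{i\omega})|$.

Given $y\in\R^N$, set $\theta_k=0$ for $k\notin[N]$. For $k\in[N]$, choose recursively $z_k\in\Z$ and $|\theta_k|\leq1/2$ such that
\[
y_k-\sum_{j\geq1}c_j\theta_{k-j}=z_k+\theta_k .
\]
Then $y=z+c^{\rm in}*\theta+c^{\rm out}*\theta$ on $[N]$. The last term is at most $\gamma$ in each component. The sequence $c^{\rm in}*\theta$ has its spectrum in $[-\pi/L,\pi/L]$ and squared norm at most $b^2N$. It therefore consists of the samples of a waveform of bandwidth $1/2$ and energy at most $b^2N/L=b^2T$, so its restriction to $[N]$ lies in $b\cK$.
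\end{proof}

Fix $\gamma\in(0,1/8]$ and let $b=b(L,\gamma)$. We may assume that $a>b$, $\sigma\leq1/2$, and $2\sigma\sqrt{\log(1/\sigma)}\leq\gamma$.

For the lower bound, let $K=(a-b)D\cC_{N,n}$ with $N/n\to\ell>L$. Choose $u'$ with $M_{2\gamma}(K,u')\geq\E M_{2\gamma}(K,U)$. Write $u'-u=z^\circ+x^\circ+e^\circ$ according to Lemma~\ref{lem:emulate}. If $x\in K$ and $x+u'\in z+(2\gamma,1-2\gamma)^N$, then $x+x^\circ\in a\cK$ and
\[
x+x^\circ+u\in z-z^\circ+(\gamma,1-\gamma)^N .
\]
Thus $M_\gamma(a\cK,u)\geq M_{2\gamma}(K,u')$. Lemmas~\ref{lem:cyclic} and \ref{lem:lower} now give, upon letting $\ell\downarrow L$,
\begin{equation}\label{eq:ulow}
C_u\geq F(a-b,L)-6L\gamma-5L\sigma .
\end{equation}

For the upper bound, let $u'$ be arbitrary and write $u-u'=z^\circ+x^\circ+e^\circ$ in the same way. If $z=\fl{x+u}$ with $x\in\cK^+$, then $z-z^\circ$ is an integer point of $u'+\cK^++b\cK+[-1-\gamma,\gamma]^N$. So this set has at least $M(\cK^+,u)$ integer points for every $u'$. Averaging over $u'$ gives
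\[
M(\cK^+,u)\leq\vol\bigl(\cK^++b\cK+(1+2\gamma)\cQ\bigr)\leq e^{2\gamma N}\vol(\cK^++b\cK+\cQ).
\]
By Lemma~\ref{lem:upper},
\begin{equation}\label{eq:uup}
C_u\leq F(a+b+2\sigma+1/L,L)+2L\gamma .
\end{equation}
Neither \eqref{eq:ulow} nor \eqref{eq:uup} depends on $u$. The theorem follows by subtracting $F(a,L)$, letting $a\to\infty$ and $\sigma\to0$, and then letting $\gamma\downarrow0$. \qed

\medskip
The rate in Theorem~\ref{thm:fixed} is also achieved by codes of vanishing maximal error probability. By \eqref{eq:J} and the ergodicity of the noise, $\|Y-A\|_1\leq3\sigma^2N$ with probability tending to one. By \eqref{eq:ent}, at most $e^{8\sigma N}$ integer points lie within $\ell_1$-distance $6\sigma^2N$ of a given one. Greedy expurgation of the points used for \eqref{eq:ulow} thus gives such a code, with $8L\sigma$ in place of $5L\sigma$.

\section{Dither Known Only to the Receiver}\label{sec:rx}

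We turn to the oversampled version of the channel in \cite{koch}. A transmitter that knows the dither can use all cells equally often. One that does not will reach the larger cells more often, and we show that this costs a positive rate. A scalar analogue is the entropy loss of quantizers with random thresholds \cite{goyal}.

\subsection{Main Results}

Define
\[
\underline g(L)\triangleq\log\frac{L+1}2,\qquad\overline g(L)\triangleq\min\Bigl\{\frac12\log L+\frac{L-1}2\log\frac{\pi e}6,\ \log\frac{4L}\pi\Bigr\}.
\]

\begin{theorem}\label{thm:rx}
For all $L\geq1$ and all positive $\sP$, $\sigma$, and $\Delta$,
\begin{align}
\Crx&\geq\frac12\log\frac{2\pi e\sP}{\Delta^2}+\underline g(L)-5\Bigl(\frac{L\sigma}\Delta\Bigr)^{2/3},\label{eq:rxlow}\\
\Crx&\leq\frac12\log\biggl(2\pi e\biggl[\frac{(\sqrt{\sP}+2\sigma)^2}{\Delta^2}+\frac1{12L}\biggr]\biggr)+\overline g(L).\label{eq:rxup}
\end{align}
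\end{theorem}
\begin{proof}
The proof is given in Section~\ref{sub:rx}.
\end{proof}

\begin{corollary}\label{cor:loss}
Fix $L>1$, and let $\sP/\Delta^2\to\infty$ and $\sigma/\Delta\to0$. Then every limit point of $C_0-\Crx$ and of $\Csh-\Crx$ is at least $g(L)-\overline g(L)>0$ and at most $g(L)-\underline g(L)<1$.
\end{corollary}
\begin{proof}
By Theorems~\ref{thm:shared}--\ref{thm:rx}, only the two strict inequalities need proof. The second follows from $g(L)-\underline g(L)\leq\log2+\frac12\log(2e/\pi)$.

For the first, let $\Gamma(L)=L\int_0^{1/L}\log\cot(\pi y/2)\,dy$, which is the integral in \eqref{eq:g}. It is concave in $L$, being the perspective of a concave function, and $\Gamma(1)=0$. Since $\cot y\geq0.98/y$ on $(0,\pi/16]$, we have $\Gamma(8)\geq\log(0.98\cdot16e/\pi)>2.6$. As $7\log(\pi e/6)<2.5$, concavity gives $\Gamma(L)>(L-1)\log(\pi e/6)$ for $1<L\leq8$. As $\log(128/\pi^2)<2.6$, we also have $g(8)>\log(32/\pi)$. Because $g(L)-\log L$ increases, it follows that $g(L)>\log(4L/\pi)$ for $L\geq8$.
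\end{proof}

Table~\ref{tab} lists some values. For $L=2$, hiding the dither from the transmitter costs between 3.5 and 4.6 dB. For $L=1$, it costs nothing in the same limit.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
$L$&2&4&8&16\\\hline
No dither or shared dither, $g(L)$&8.08&14.35&20.42&26.46\\
Receiver-only dither, upper bound $\overline g(L)$&4.54&10.62&19.76&26.18\\
Receiver-only dither, lower bound $\underline g(L)$&3.52&7.96&13.06&18.59\\
White-noise model, $\frac12\log L$&3.01&6.02&9.03&12.04
\end{tabular}
\caption{Gain over Nyquist sampling in dB as $\sP/\Delta^2\to\infty$ and $\sigma/\Delta\to0$.}\label{tab}
\end{table}

Our last result concerns a fixed SNR. It shows how much oversampling prevents the collapse of capacity at large $\Delta$ that was found in \cite{koch}.

\begin{theorem}\label{thm:critical}
Fix $\sP$ and $\sigma$, and let $L\to\infty$, with $\Delta$ depending arbitrarily on $L$. If $L/\Delta\to0$, then $\Crx\to0$ and $\Csh\to0$. If $L/\Delta\to\infty$, then $\Crx\to\frac12\log(1+\sP/\sigma^2)$.
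\end{theorem}
\begin{proof}
The proof is given in Section~\ref{sub:critical}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rx}}\label{sub:rx}

\subsubsection{Lower Bound}
The dither remains uniform modulo one when a constant is added to it. Therefore
\[
I(X;Y|U)\geq H(Y|U,Z)-H(Y|U,X)=H\bigl(\fl{X+U}\bigm|U\bigr)-H\bigl(\fl{Z+U}\bigm|U\bigr).
\]
By \eqref{eq:conv} with $a=0$, the last entropy is at most $5(L\sigma)^{2/3}T+o(N)$.

Let $\lambda=N/n\to\ell>L$, and let $X$ be the image under $D$ of a uniform point of $a\cC_{N,n}$. Let $X'$ be an independent copy of $X$. By Jensen's inequality, $H(\fl{X+U}\,|\,U)$ is at least minus the logarithm of
\[
\Pr\bigl(\fl{X+U}=\fl{X'+U}\bigr)=\E\prod_k\bigl(1-|X_k-X'_k|\bigr)_+\leq\frac{1}{\kappa_n(a\sqrt N)^n}\int_{\cE}\prod_k\bigl(1-d_k|x_k|\bigr)_+\,dx .
\]
The geometric Brascamp--Lieb inequality \cite{ball} states that, for unit vectors $\theta_k\in\R^n$ with $\sum_k\theta_k\theta_k^{\mathsf T}=\lambda I$ and nonnegative functions $f_k$,
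\[
\int_{\R^n}\prod_kf_k(\langle y,\theta_k\rangle)^{1/\lambda}\,dy\leq\prod_k\Bigl(\int_\R f_k\Bigr)^{1/\lambda}.
\]
Take $\theta_k=\sqrt\lambda\,o_k$ and $f_k(t)=(1-d_k|t|/\sqrt\lambda)_+^\lambda$. The integral over $\cE$ is then at most $(2\sqrt\lambda/(\lambda+1))^n(\det D)^{-1/\lambda}$. Since $\kappa_n^{1/n}\sqrt n\to\sqrt{2\pi e}$,
\[
H\bigl(\fl{X+U}\bigm|U\bigr)\geq n\Bigl[\frac12\log(2\pi ea^2)+\log\frac{\ell+1}2\Bigr]-o(N).
\]
Letting $N\to\infty$ and then $\ell\downarrow L$ proves \eqref{eq:rxlow}.

\subsubsection{Upper Bound}
If a pair of random vectors $(V,V')$ in $\R^N$ is independent of $U$, then \eqref{eq:ent} and \eqref{eq:shift} give
\begin{equation}\label{eq:close}
H\bigl(\fl{V+U}\bigm|\fl{V'+U}\bigr)\leq3N\bigl(\E\|V-V'\|^2/N\bigr)^{1/4}.
\end{equation}
Take $\ell$, $\delta$, $N'$, and $n$ as in Lemma~\ref{lem:compare}~ii), and put $b=a+2\sigma$ and $\lambda=N'/n$. For the rest of this proof, $\cE$ and $\Pi$ refer to $\R^{N'}$, and $U$ is extended to $N'$ components. Among the points of $b\cC_{N',n}$ whose first $N$ components are closest to $\tilde Y$, let $V$ be the one of least norm. The distance is at most $\|\tilde Y\|$ always, and at most $(b\delta+\delta_N)\sqrt N$ when $\tilde Y\in\cK^+$. Since $\E\|\tilde Y\|^4=O(N^2)$, Lemma~\ref{lem:upper}~ii) shows that its mean square is at most $b^2\delta^2N+o(N)$. By \eqref{eq:close},
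\begin{equation}\label{eq:rx1}
I(X;Y|U)\leq H(Y|U)\leq H\bigl(\fl{V+U}\bigm|U\bigr)+3N\sqrt{b\delta}+o(N).
\end{equation}
Let $W$ be uniform on $[-1/2,1/2]^{N'}$ and independent of $V$. The dither identity of Zamir and Feder \cite[Th.~1]{zf92} states that $H(\fl{V+U}\,|\,U)=h(V+W)$. We split $V+W$ into its components in $\cE$ and $\cE^\perp$ and apply the Gaussian bound to the first:
\begin{equation}\label{eq:rx2}
h(V+W)\leq\frac n2\log\Bigl(2\pi e\Bigl[\lambda b^2+\frac1{12}\Bigr]\Bigr)+h_\perp .
\end{equation}
Here $h_\perp$ is the differential entropy of $(I-\Pi)W$ in the space $\cE^\perp$ of dimension $m=N'-n$, with $h_\perp=0$ if $m=0$. We claim that
\begin{equation}\label{eq:rx3}
h_\perp\leq\min\Bigl\{\frac m2\log\frac{\pi e}6,\ n\log\frac{4\sqrt\lambda}\pi\Bigr\}.
\end{equation}
Then \eqref{eq:rxup} follows from \eqref{eq:rx1}--\eqref{eq:rx3} by letting $N\to\infty$, $\delta\downarrow0$, and $\ell\uparrow L$.

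The first bound in \eqref{eq:rx3} is again the Gaussian bound. For the second, let $m\geq1$ and let $p$ be the density of $(I-\Pi)W$. Its values are volumes of $n$-dimensional sections of a cube, so $p^{1/n}$ is concave on its support by the Brunn--Minkowski inequality. Borell \cite{borell} (see also \cite{flm}) proved that, for a nonnegative concave function $\varphi$ on a convex body in $\R^m$, the function $t\mapsto\prod_{i=1}^m(t+i)\int\varphi^t$ is log-concave on $(0,\infty)$. Hence
\[
f(\alpha)=\sum_{i=1}^m\log(\alpha n+i)+\log\int p^\alpha
\]
is concave. The inequality $f(2)\leq f(1)+f'(1)$ gives
\begin{equation}\label{eq:rx4}
h_\perp+\log\int p^2\leq\sum_{i=1}^m\Bigl[\frac n{n+i}-\log\Bigl(1+\frac n{n+i}\Bigr)\Bigr]\leq n\log\frac{4\lambda^{\lambda+1}}{(\lambda+1)^{\lambda+1}},
\end{equation}
where the sum, whose terms decrease in $i$, was bounded by the integral over $i\in[0,m]$.

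It remains to bound $\int p^2$ from below. This integral is the density at zero of $(I-\Pi)(W-W')$, where $W'$ is an independent copy of $W$. It therefore equals $\int_\cE\prod_k(1-|x_k|)_+\,dx$. Let $G$ be centered Gaussian with covariance $\lambda\tau^2\Pi$. Its components have variance $\tau^2$, and its density on $\cE$ is at most $(2\pi\lambda\tau^2)^{-n/2}$. By \v Sid\'ak's inequality \cite{sidak}, $\Pr(|G_k|\leq t_k\text{ for all }k)\geq\prod_k\Pr(|G_k|\leq t_k)$. Integrating over $t\in[0,1]^{N'}$ and choosing $\tau$ such that $\E|G_k|=\tau\sqrt{2/\pi}=1/(\lambda+1)$, we obtain
\[
\int p^2\geq(2\pi\lambda\tau^2)^{n/2}\,\E\prod_k(1-|G_k|)_+\geq(2\pi\lambda\tau^2)^{n/2}\Bigl(\frac\lambda{\lambda+1}\Bigr)^{N'}=\Bigl(\frac{\pi\lambda^{\lambda+1/2}}{(\lambda+1)^{\lambda+1}}\Bigr)^n .
\]
Inserting this in \eqref{eq:rx4} proves \eqref{eq:rx3}. \qed

\subsection{Proof of Theorem~\ref{thm:critical}}\label{sub:critical}

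In this proof, $\Delta$ is not normalized. By \eqref{eq:conv}, $\Crx\leq\Csh\leq3\bigl(L(\sqrt{\sP}+2\sigma)/\Delta\bigr)^{2/3}$, which proves the first claim.

We next check that $\Crx\leq\frac12\log(1+\sP/\sigma^2)$ for every $L$ and $\Delta$. Write $\tilde Y=R^{1/2}(\xi+\sigma G)$ with $\|\xi\|^2\leq\sP T$ and $G$ standard Gaussian. For $0<\delta<1$, let $V$ be the projection of $\tilde Y$ onto the eigenvectors of $R/L$ with $\mu_j\geq\delta$. By \eqref{eq:eig}, there are $m=T+o(N)$ of them. Moreover, $\E\|\tilde Y-V\|^2\leq\delta N(\sP+L\sigma^2)$. By \eqref{eq:close} and data processing,
\[
I(X;Y|U)\leq\frac m2\log\Bigl(1+\frac{\sP T}{m\sigma^2}\Bigr)+3N\Bigl(\frac{\delta(\sP+L\sigma^2)}{\Delta^2}\Bigr)^{1/4}.
\]
The bound follows by letting $N\to\infty$ and then $\delta\downarrow0$.

Finally, suppose that $L/\Delta\to\infty$. Now let $m=\fl T-1$, and send $\sum_{j=1}^m\Xi_j\sinc(t-j)$ with $\Xi$ uniform on the ball of radius $\sqrt{m\sP}$ in $\R^m$. The $\Xi_j$ are centered and uncorrelated with variance at most $\sP$, and $h(\Xi)=\frac m2\log(2\pi e\sP)-o(N)$. The filter output $\tilde Y(t)$ thus satisfies $\E[\tilde Y'(t)^2]\leq\beta^2\triangleq\pi^2(\sP+\sigma^2)/3$ for all $t$.

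The receiver can compute $\Delta Y_k-U_k=\tilde Y(k/L)-W_k$, where the errors $W_k$ are i.i.d.\ uniform on $[0,\Delta)$. Let $\nu=\lceil\sqrt{\Delta L}\rceil$, which is at most $L$ when $L$ is large. Let $\hat Y_j$ be the maximum of $\Delta Y_k-U_k$ over the first $\nu$ indices with $k/L\geq j$. Then
\[
|\hat Y_j-\tilde Y(j)|\leq\int_j^{j+\nu/L}|\tilde Y'(t)|\,dt+\min_kW_k,
\]
where the minimum is over the same indices. The root-mean-square error is thus at most $\gamma\triangleq\beta\nu/L+\sqrt2\Delta/\nu$, which tends to zero as $L\to\infty$. With $\alpha=\sP/(\sP+\sigma^2)$, we have $\E[(\Xi_j-\alpha\tilde Y(j))^2]\leq\alpha\sigma^2$. Consequently,
\[
I(X;Y|U)\geq h(\Xi)-\sum_{j=1}^mh(\Xi_j-\alpha\hat Y_j)\geq\frac m2\log\frac{\sP}{(\sqrt\alpha\,\sigma+\gamma)^2}-o(N).
\]
Divide by $T$, let $N\to\infty$, and then let $L\to\infty$. Since $\sP/(\alpha\sigma^2)=1+\sP/\sigma^2$, the second claim follows. \qed

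\section{Conclusion}\label{sec:conclusion}

In the limits of Theorems~\ref{thm:shared} and \ref{thm:fixed}, oversampling an infinite-level uniform quantizer by a factor $L$ increases capacity by exactly $g(L)$ nats per Nyquist interval. Every doubling of the sampling rate is then worth more than one bit of resolution, compared with half a bit under the white-noise model. Part of this gain requires the transmitter to know where the thresholds are. A dither that only the receiver knows forfeits that part for every $L>1$, so the additive-noise description of the quantizer underestimates the undithered capacity even when the signal spans many levels.

Several questions remain open. We have not determined the capacity when $\sigma$ is comparable to $\Delta/L$, and for a receiver-only dither we have only bounded the gain. We have not proved that Theorem~\ref{thm:fixed} holds uniformly in $L$, since the constant in Lemma~\ref{lem:emulate} depends on $L$. Peak-power constraints and finitely many levels are not treated. Finally, our codes are obtained by counting, and it would be of interest to approach $g(L)$ with an efficient encoder.

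\appendix

\section{Proof of Lemma~\ref{lem:cyclic}}\label{app:cyclic}

The sum of minors below is, up to normalization, the partition function of a lattice log-gas on the circle \cite{gaudin,stephan}. Its evaluation by a Pfaffian is a classical technique, which we include for completeness.

Let $V(S)$ be the $|S|$-dimensional volume of the parallelotope spanned by the rows $o_k$, $k\in S$, and let $V_k=\sum_{|S|=k}V(S)$. The set $(a\cC_{N,n})_S$ is a linear image of a ball, so $v_k=\kappa_k(a\sqrt N)^kV_k$. This vanishes for $k>n$.

For $S=\{k_1<\cdots<k_n\}$, we have $V(S)=|\det O_S|$, where $O_S$ consists of the rows in $S$. Passing to the basis $e^{\pm i\omega_jk}$ and using Vandermonde's determinant gives
\[
\det O_S=c\prod_{s<t}\sin\frac{\pi(k_t-k_s)}N
\]
with a real constant $c$ that does not depend on $S$. All maximal minors of $O$ thus have the same sign. The minor summation formula \cite{okada,stembridge} states that, for even $n$, $\sum_{|S|=n}\det O_S$ is the Pfaffian of $O^{\mathsf T}\Sigma O$, where $\Sigma_{jk}=\operatorname{sgn}(k-j)$. Hence $V_n^2=\det(O^{\mathsf T}\Sigma O)$.

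If $e^{i\omega N}=-1$, then
\[
\sum_{k=1}^N\operatorname{sgn}(k-j)e^{i\omega k}=e^{i\omega j}\sum_{m=1}^{N-1}e^{i\omega m}=i\cot(\omega/2)\,e^{i\omega j}.
\]
So $\cE$ is invariant under $\Sigma$, and $O^{\mathsf T}\Sigma O$ has the eigenvalues $\pm i\cot(\omega_j/2)$. This gives $V_n=\prod_j\cot(\omega_j/2)$, which is the formula for $v_n$. The limit of $\frac1n\log v_n$ follows from $\kappa_n^{1/n}\sqrt n\to\sqrt{2\pi e}$ and from the convergence of midpoint sums for the monotone integrable function $\log\cot$ on $(0,\pi/2)$.

To prove the inequality in \eqref{eq:vn}, let $|S|=k<n$ and $V(S)>0$. Let $t_j$ be the distance of $o_j$ from the span of the rows in $S$. Since $O^{\mathsf T}O=I$, we have $\sum_jt_j^2=n-k$. Since also $t_j\leq\sqrt{n/N}$,
\[
\sum_{j\notin S}V(S\cup\{j\})=V(S)\sum_jt_j\geq V(S)(n-k)\sqrt{N/n}.
\]
Summing over $S$ gives $(k+1)V_{k+1}\geq(n-k)\sqrt{N/n}\,V_k$. Furthermore, $\kappa_{k+1}/\kappa_k\geq\sqrt{2\pi/(k+2)}\geq1/\sqrt n$. Hence $(k+1)v_{k+1}\geq r(n-k)v_k$, and the inequality follows by iteration. \qed

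\section{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

\subsection{Part i)}
A vector in $\cC_{N,n}$ consists of the samples $p(k/L)$ of a trigonometric polynomial $p$ with angular frequencies $L\omega_j$. It satisfies $p(t+T)=-p(t)$ and, by Parseval's theorem, $\int_0^Tp^2\leq N/L=T$. Its bandwidth is less than $Ln/(2N)$, which tends to $L/(2\ell)<1/2$.

Let $\phi$ be a Fej\'er kernel of bandwidth $(1-L/\ell)/4$. This is an even probability density. Let $w$ be its convolution with the indicator of $[0,T]$. Then $0\leq w\leq1$ and $\sum_{m\in\Z}w(t+mT)=1$, so
\[
\int_\R(wp)^2\leq\int_\R wp^2=\int_0^Tp^2\leq T .
\]
For large $N$, the waveform $wp$ has bandwidth less than $1/2$ and passes the filter unchanged. Thus $D\cC_{N,n}\subseteq\cK$ with $d_k=w(k/L)$.

For $t\in[0,T]$ and large $T$, we have $w(t)\geq\int_0^{T/2}\phi\geq1/3$. For $t\in[s,T-s]$, we have $w(t)\geq\int_{-s}^s\phi$, which tends to one as $s\to\infty$. Hence $\sum_k\log d_k=o(N)$. \qed

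\subsection{Part ii)}
There is an even, real trigonometric polynomial $f$, of some degree $d$, such that
\[
\mathbf 1\{|\omega|\leq\pi/L\}\leq f(\omega)\leq\mathbf 1\{|\omega|\leq\pi/\ell\}+\delta^2,\qquad|\omega|\leq\pi .
\]
For $\ell=1$, take $f=1$. Otherwise, choose an even continuous function between the two indicators, add $\delta^2/2$, and approximate it uniformly. The first inequality shows that $R/L$ is dominated, as a quadratic form, by the $N\times N$ Toeplitz matrix with symbol $f$.

Let $N'$ be the even number in $\{N+d,N+d+1\}$, and let $\Omega$ be the set of odd multiples of $\pi/N'$ in $(-\pi,\pi)$. For $j,k\in[N]$, the function $f(\omega)e^{i\omega(j-k)}$ has degree less than $N'$, so its mean over $[-\pi,\pi]$ equals its mean over $\Omega$. The Toeplitz matrix is therefore the upper-left block of the $N'\times N'$ matrix with entries
\[
\frac1{N'}\sum_{\omega\in\Omega}f(\omega)e^{i\omega(j-k)} .
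\]
Let $n$ be the number of $\omega\in\Omega$ with $|\omega|\leq\pi/\ell$. Then $n$ is even and $N'/n\to\ell$. The last matrix is dominated by $\Pi+\delta^2I$, where $\Pi$ is the projection belonging to $(N',n)$. For $y\in\R^N$, padded with zeros, it follows that
\[
\sqrt{T\,y^{\mathsf T}Ry}=\sqrt{N\,y^{\mathsf T}(R/L)y}\leq\sqrt{N'\,y^{\mathsf T}\Pi y}+\delta\sqrt N\,\|y\| .
\]
The left-hand side is the support function of $\cK$, and the right-hand side is that of $(\cC_{N',n})_{[N]}+\delta\cB$. This proves the inclusion. \qed

\begin{thebibliography}{99}
\small
\bibitem{walden} R.~H. Walden, ``Analog-to-digital converter survey and analysis,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~17, 1999.
\bibitem{gilbert} E.~N. Gilbert, ``Increased information rate by oversampling,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
\bibitem{shamai} S.~Shamai (Shitz), ``Information rates by oversampling the sign of a bandlimited process,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, 1994.
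\bibitem{kochlapidoth} T.~Koch and A.~Lapidoth, ``Increased capacity per unit-cost by oversampling,'' arXiv:1008.5393, 2010.
\bibitem{zhang} W.~Zhang, ``A general framework for transmission with transceiver distortion and some applications,'' \emph{IEEE Trans. Commun.}, vol.~60, 2012.
\bibitem{bender} S.~Bender, M.~D\"orpinghaus, and G.~Fettweis, ``On the achievable rate of bandlimited continuous-time AWGN channels with 1-bit output quantization,'' arXiv:1612.08176, 2016.
\bibitem{deng} R.~Deng, J.~Zhou, and W.~Zhang, ``Bandlimited communication with one-bit quantization and oversampling: Transceiver design and performance evaluation,'' arXiv:1912.11232, 2019.
\bibitem{zf95} R.~Zamir and M.~Feder, ``Rate-distortion performance in coding bandlimited sources by sampling and dithered quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, 1995.
\bibitem{tv94} N.~T. Thao and M.~Vetterli, ``Reduction of the MSE in $R$-times oversampled A/D conversion from $O(1/R)$ to $O(1/R^2)$,'' \emph{IEEE Trans. Signal Process.}, vol.~42, 1994.
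\bibitem{rangan} S.~Rangan and V.~K. Goyal, ``Recursive consistent estimation with bounded noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, 2001.
\bibitem{tv96} N.~T. Thao and M.~Vetterli, ``Lower bound on the mean-squared error in oversampled quantization of periodic signals using vector quantization analysis,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{koch} T.~Koch, ``On the capacity of the dither-quantized Gaussian channel,'' arXiv:1401.6787, 2014.
\bibitem{atrsaei} H.~Atrsaei, M.~Sarkiss, and M.~Wigger, ``Channel capacity under the subtractive dithered quantization model,'' arXiv:2606.28842, 2026.
\bibitem{wu} Y.~Wu, L.~M. Davis, and R.~Calderbank, ``On the capacity of the discrete-time channel with uniform output quantization,'' arXiv:0901.2545, 2009.
\bibitem{frieze} A.~M. Frieze, ``On the independence number of random graphs,'' \emph{Discrete Math.}, vol.~81, 1990.
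\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, ``Concentration inequalities using the entropy method,'' \emph{Ann. Probab.}, vol.~31, 2003.
\bibitem{calafiore} G.~Calafiore and M.~C. Campi, ``Uncertain convex programs: Randomized solutions and confidence levels,'' \emph{Math. Program.}, vol.~102, 2005.
\bibitem{dd} I.~Daubechies and R.~DeVore, ``Approximating a bandlimited function using very coarsely quantized data: A family of stable sigma-delta modulators of arbitrary order,'' \emph{Ann. of Math.}, vol.~158, 2003.
\bibitem{romanov} E.~Romanov and O.~Ordentlich, ``Above the Nyquist rate, modulo folding does not hurt,'' \emph{IEEE Signal Process. Lett.}, vol.~26, 2019.
\bibitem{goyal} V.~K. Goyal, ``Scalar quantization with random thresholds,'' arXiv:1105.2062, 2011.
\bibitem{ball} K.~Ball, ``Volumes of sections of cubes and related problems,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol.~1376. Springer, 1989.
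\bibitem{zf92} R.~Zamir and M.~Feder, ``On universal quantization by randomized uniform/lattice quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, 1992.
\bibitem{borell} C.~Borell, ``Complements of Lyapunov's inequality,'' \emph{Math. Ann.}, vol.~205, 1973.
\bibitem{flm} M.~Fradelizi, J.~Li, and M.~Madiman, ``Concentration of information content for convex measures,'' \emph{Electron. J. Probab.}, vol.~25, 2020.
\bibitem{sidak} Z.~\v Sid\'ak, ``Rectangular confidence regions for the means of multivariate normal distributions,'' \emph{J. Amer. Statist. Assoc.}, vol.~62, 1967.
\bibitem{gaudin} M.~Gaudin, ``Gaz coulombien discret \`a une dimension,'' \emph{J. Physique}, vol.~34, 1973.
\bibitem{stephan} J.-M. St\'ephan, ``Shannon and R\'enyi mutual information in quantum critical spin chains,'' arXiv:1403.6157, 2014.
\bibitem{okada} S.~Okada, ``On the generating functions for certain classes of plane partitions,'' \emph{J. Combin. Theory Ser. A}, vol.~51, 1989.
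\bibitem{stembridge} J.~R. Stembridge, ``Nonintersecting paths, Pfaffians, and plane partitions,'' \emph{Adv. Math.}, vol.~83, 1990.
\end{thebibliography}

\end{document}
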